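\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\tmin}{\theta_{\min}}
\newcommand{\tmax}{\theta_{\max}}

\title{Keep Asking After the No-Choice:\\ Minimax Regret of Assortment Optimization with Ranked Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online assortment optimization over $K$ priced items under the Plackett--Luce (PL) model, when each customer reports her top $k$ choices. We ask how much such a list is worth, and which part of it carries the value. The answer depends on what happens when the No-Choice option is drawn. If the list continues, the minimax regret over arbitrary scores is $\tilde\Theta(\min\{T,\sqrt{KT/k}\})$. If the list stops, it is $\tilde\Theta(\min\{T,\sqrt{KT}\})$ for every $k$. Thus, in the worst case, the whole benefit of ranking comes from items that the customer would not buy. We also determine how both rates depend on the range of the scores, which is new even for winner feedback. For example, if assortments hold $m\ge2$ items and every item is at least $\tmin\ge1$ times as attractive as No-Choice, the minimax regret with winner feedback is $\tilde\Theta\big(\sqrt{KT}/(m\tmin)+\sqrt{T/\tmin}\big)$ for large $T$. One polynomial-time algorithm attains all these rates without knowing the range. Its main ingredient is rank-breaking against \emph{bundles} of items.
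\end{abstract}

\section{Introduction}

A customer who has just picked a product can often name her second and third choices at little extra cost. A customer who buys nothing can still say which products came closest. Market researchers have long collected answers of the second kind through dual-response surveys \cite{dual}. We measure the value of both kinds of answers to a seller who must earn revenue while learning.

\textbf{Problem (Informal): Active Optimal Assortment (AOA) with ranked feedback.}
There are $K$ items with known prices and unknown PL scores $\theta_i$, and a No-Choice (NC) item with score $1$ and price $0$. In each of $T$ rounds the learner offers at most $m$ items. The customer ranks these together with NC. The learner earns the price of the first entry and sees up to $k$ entries. Regret is measured against the assortment of largest expected revenue.

\textbf{Related Works and Limitations:}

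\textbullet\ For winner feedback ($k=1$) and $\theta_i\le1$, the minimax regret is $\tilde\Theta(\sqrt{KT})$ \cite{agrawal,chenwang}. For scores up to $\tmax\ge1$, the bound of \cite{agrawal} is $\tilde O(\sqrt{\tmax KT})$. Our starting point is the work of Saha and Gaillard \cite{source}, who estimate scores by rank-breaking against a pivot, which is either NC or an adaptively chosen item. They obtain $\tilde O(\sqrt{\min\{\tmax,K\}KT})$ as $T\to\infty$. None of these bounds improves as NC gets weaker. Lee and Oh \cite{leeoh} do find such an improvement in a contextual model with bounded utilities and equal prices, but their bound is linear in the dimension, which is $K$ here. Recent extensions to position effects \cite{position} and adversarial scores \cite{cp} also reveal one chosen item per round.

\textbullet\ Saha and Gopalan \cite{sgpac,sgrank,sgcomb} showed that top-$k$ lists save a factor $k$ in finding the best item, in ranking the items, and in gap-dependent regret against the best items. These objectives have neither prices nor NC, and their optima depend only on the order of the scores. With prices, two items competing for a slot can have very different scores, and the learner needs their ratio.

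\textbullet\ The last experiment of \cite{source} shows revenue regret falling with $k$. It comes without a bound, and does not specify whether the list goes on once NC is drawn.

This leads us to two questions:
\begin{center}
\emph{(1) Does the value of a ranking lie above or below the No-Choice item?}

\emph{(2) How does the answer change with the strength of the No-Choice item?}
\end{center}

\textbf{Our Contributions:}
\begin{enumerate}[leftmargin=*]
\item \textbf{The value of a ranking.} Lists that continue past NC divide the minimax regret by $\sqrt k$. Lists that stop at NC gain at most logarithmic factors (Corollary~\ref{cor:main}). Consequently, rank-breaking against NC alone cannot exploit rankings in the worst case.
\item \textbf{The role of the No-Choice strength.} We prove upper and lower bounds for scores in any range $[\tmin,\tmax]$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). They match as shown in Table~\ref{tab}, which covers every range with $\tmax\ge\max\{1,2\tmin\}$. A weak NC makes the problem easier, for arbitrary prices and already for $k=1$.
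\item \textbf{Bundle pivots.} We compare each item with a set of light items whose total score suits it. This estimates all score ratios in an assortment at a rate governed by its lightest item, however unequal the scores are (Lemma~\ref{lem:bundle}).
\end{enumerate}

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{lll}
\toprule
Range of scores & List stops at NC ($k\ge1$) & List continues ($k\ge2$)\\
\midrule
$m\tmin\le1\le m\tmax$ & $\sqrt{KT}$ & $\sqrt{KT/k}$\\
Weak NC: $s=m\tmin\ge1$ & $\frac1s\sqrt{\frac{KT}{\min\{k,s\}}}+\sqrt{\frac T{1+\tmin}}$ & $\frac1s\sqrt{\frac{KT}k}+\sqrt{\frac T{1+\tmin}}$\\
Strong NC: $s=m\tmax\le1$ & $\sqrt{sKT}$ & $s\sqrt{KT/k}$, provided $K\ge k/s$\\
\bottomrule
\end{tabular}
\caption{Minimax regret up to logarithmic factors, for $m\ge2$, $K\ge3m$, $\tmax\ge2\tmin$, and $T$ as in Corollary~\ref{cor:main}(ii). Winner feedback is the middle column with $k=1$.}
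\label{tab}
\end{table}

The rest of our algorithm adapts known ideas. A search over revenue levels is used in \cite{trisection}. Yang \cite{yang} accepts and rejects items by their price-adjusted scores after a rough estimation step, and uses the accepted items together with NC as a reference set. Chierichetti et al.\ \cite{chier} handle unbounded ratios by clustering items of similar score. Our first lower bound follows the averaging argument of \cite{chenwang}.

\section{Problem Setup}

\textbf{Notation.} Let $[K]=\{1,\dots,K\}$ and $\Theta_S=\sum_{i\in S}\theta_i$. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The symbols $\tilde O$ and $\tilde\Theta$ hide only powers of $\log(KT)$.

\subsection{Formulation}
The learner knows $T$, the integers $2\le m\le K$ and $1\le k\le m$, and the prices $r\in[0,1]^K$. The scores are positive real numbers in $[\tmin,\tmax]$, where $\tmin=0$ and $\tmax=\infty$ are allowed. NC is item $0$, with $\theta_0=1$ and $r_0=0$.

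In round $t$ the learner offers $S_t\subseteq[K]$ with $|S_t|\le m$. The elements of $S_t\cup\{0\}$ are then drawn without replacement, with probabilities proportional to their scores. The learner earns $r_{i_t}$, where $i_t$ is the first draw.

\subsection{Feedback model}
We consider two models, indexed by $\chi\in\{0,1\}$.
\begin{itemize}
\item \textbf{Continued lists} ($\chi=0$, $k\ge2$). The learner sees the first $\min\{k,|S_t|+1\}$ draws, in order.
\item \textbf{Stopped lists} ($\chi=1$, $k\ge1$). The same list is cut off right after item $0$, if it appears.
\end{itemize}
A stopped list with $k=1$ is the usual winner feedback.

\subsection{Performance Objective}
We use the weighted objective of \cite{source}:
\[
\cR(S)=\frac{\sum_{i\in S}r_i\theta_i}{1+\Theta_S},\qquad z=\max_{|S|\le m}\cR(S),\qquad \Reg_T=\E\sum_{t=1}^T\big(z-\cR(S_t)\big).
\]
Our rates involve two functions of the total score $s>0$ of an assortment:
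\[
\sigma(s)=\frac s{(1+s)^2},\qquad \ell(s)=\frac s{\chi+s/k}.
\]
The first measures how strongly revenue reacts to a relative change in the scores. The second is the effective list length: it equals $k$ for continued lists and is $\asymp\min\{k,s\}$ for stopped lists. Set
\begin{equation}\label{eq:rho}
\rho=\sup_s\frac{\sigma(s)^2}{\ell(s)}=\sup_s\Big\{\frac{\chi\,\sigma(s)}{(1+s)^2}+\frac{\sigma(s)^2}k\Big\},\qquad
\nu=\frac{\min\{1,m\tmax\}}{1+\tmin},\qquad \kappa=\frac K{k^{1-\chi}},
\end{equation}
where $s$ ranges over the positive real numbers in $[m\tmin,m\tmax]$.

\section{AOA with Ranked Feedback: An Algorithm Based on Bundle Pivots}

Throughout, $x=\lceil20\log(KT)\rceil$ and $N=200x$.

\subsection{Algorithm Design}

\textbf{Rank-breaking between sets.}
Let $P,Q\subseteq S_t\cup\{0\}$ be disjoint and nonempty. Round $t$ \emph{decides} the duel $(P,Q)$ if the observed list meets $P\cup Q$. The side containing the first such entry wins. In a \emph{first-draw duel} we use only $i_t$ in place of the list. We write $u_P,u_Q$ for the numbers of wins since the duel was opened. Every call of a subroutine opens fresh duels.

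\textbf{Bundle pivots.}
A duel is informative only if both sides win often. Suppose one item has score $m^{-1/2}$ and the others have score $1/m$. Against any single pivot, including NC, the odds of this item are $\sqrt m$ or $1/\sqrt m$. Against a set of $\sqrt m$ light items they are even.

The routine $\textsc{Bundle}(S,H,\eta)$ takes an assortment $S$ of size $m$, an \emph{anchor} $H\subseteq S$ with $|H|\ge\lfloor m/2\rfloor$, and an accuracy $\eta\le1$. It also uses rough scores $\tilde\theta_i$ for $i\in H$.
\begin{enumerate}[nosep]
\item Let $L$ list the $\lceil|H|/2\rceil$ items of $H$ with smallest $\tilde\theta_i$, in increasing order with ties broken by index. Let $L_q$ consist of its first $q$ items, and write $L_1=\{o\}$.
\item Open the duels $(\{j\},\{o\})$ for $j\in L\setminus\{o\}$, and $(\{i\},L_q)$ for $i\in S\setminus L$ and $1\le q\le|L|$. A duel is \emph{complete} once each side has at least $100x/\eta^2$ wins.
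\item Offer $S$ until all duels of the first kind are complete, and each $i\in S\setminus L$ has a complete duel against some $L_q$. Using these duels, return
\[
\hat\gamma_o=1,\qquad \hat\gamma_j=\frac{u_{\{j\}}}{u_{\{o\}}}\quad(j\in L\setminus\{o\}),\qquad
\hat\gamma_i=\frac{u_{\{i\}}}{u_{L_q}}\sum_{j\in L_q}\hat\gamma_j\quad(i\in S\setminus L).
\]
\end{enumerate}

\textbf{Searching for the optimal revenue.}
For a level $y$, put $w_i=(r_i-y)\theta_i$ and $W(S)=\sum_{i\in S}w_i$. Then
\begin{equation}\label{eq:level}
y-\cR(S)=\frac{y-W(S)}{1+\Theta_S}.
\end{equation}
So testing whether revenue $y$ is attainable amounts to finding the largest positive $w_i$. Algorithm~\ref{alg} performs one such test per \emph{stage}, using three routines described below. It halts after round $T$, wherever it is.

\begin{algorithm}[h]
\caption{\textbf{AOA with bundle pivots}}\label{alg}
\begin{algorithmic}[1]
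\STATE \textbf{init:} $[z_-,z_+]\leftarrow[0,1]$, $\bar S\leftarrow\{1\}$
\WHILE{$\delta:=(z_+-z_-)/12\ge1/T$}
\STATE Start a stage at level $y=(z_-+z_+)/2$. Its \emph{bill} is the running sum of $z_+-r_{i_t}$ over its rounds.
\STATE Run \textsc{Rough}, \textsc{Refine}, \textsc{Verify} in this order, until one of them \emph{rejects} the level or \emph{certifies} a set. If the bill ever exceeds $\delta T$, leave the loop at once.
\STATE If the level is rejected, set $z_+\leftarrow y+\delta$.
\STATE If $S$ is certified, set $z_-\leftarrow y-3\delta$ and $\bar S\leftarrow S$.
\ENDWHILE
\STATE Offer $\bar S$ in all remaining rounds.
\end{algorithmic}
\end{algorithm}

\textbf{Rough scores.}
Let $M_1=\lceil4Nm/\delta\rceil$ and $M_2=\lceil32Nx/\delta\rceil$. A \emph{sweep} compares a set of challengers with a pivot $j$. Each round offers $j$ and $m-1$ unfinished challengers, or all of them if fewer remain. Once offered, a challenger $i$ stays until it finishes, which happens in one of two ways. If $(\{i\},\{j\})$ has been decided $N$ times, we record the fraction $\hat p_i$ won by $i$. If instead NC has won the first-draw duel $(\{i,j\},\{0\})$ $M_1$ times, we \emph{discard} $i$, removing it from all sets for the rest of the stage.

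\textsc{Rough} starts from $J=\{i:r_i>y\}$ and $F=\emptyset$. It makes $x$ passes as follows, stopping early if $J=\emptyset$, and then discards what remains of $J$.
\begin{enumerate}[nosep]
\item \emph{Find a heavy pivot.} Set $C=J$. While $C\ne\emptyset$, pick $j\in C$ uniformly, sweep $C\setminus\{j\}$ against $j$, and replace $C$ by the challengers with $\hat p_i\ge0.6$.
\item \emph{Form a bucket.} Sweep $J\setminus\{j\}$ against the last pivot $j$. Remove $B=\{j\}\cup\{i:\hat p_i\ge1/4\}$ from $J$.
\item \emph{Find its scale.} Pick $G\subseteq B$ of size $\min\{|B|,m\}$. Offer $G$ until the counts $u_G,u_0$ of the first-draw duel $(G,\{0\})$ are both at least $N$, or one equals $M_2$. If both are at least $N$, add $B$ to $F$ and set $\tilde\theta_i=u_G/(|G|u_0)$ for $i\in B$. Otherwise, certify $G$ if $u_G=M_2$, and discard $B$ if $u_0=M_2$.
\end{enumerate}

\textbf{Selecting the assortment.}
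\textsc{Refine} rejects the level if $F=\emptyset$, and returns $F$ if $1\le|F|\le m$. Otherwise it sets $A=\emptyset$, $U=F$, $\eta=3$ and $\hat w_i=(r_i-y)\tilde\theta_i$. Let $\tilde\lambda$ be the $m$-th largest of these initial values. It then repeats the following phase.
\begin{enumerate}[nosep]
\item Let $\hat\lambda$ be the $(m-|A|)$-th largest $\hat w_i$ in $U$. Move from $U$ to $A$ the items with $\hat w_i>e^{2\eta}\hat\lambda$, and delete from $U$ those with $\hat w_i<e^{-2\eta}\hat\lambda$. Put $n=m-|A|$. This rule ensures $1\le n\le|U|$.
\item Choose $A\subseteq H\subseteq A\cup U$ with $|H|=\max\{|A|,\lfloor m/2\rfloor\}$. Cover $U\setminus H$ by at most $\lceil K/(m-|H|)\rceil$ of its subsets $V$, each of size $m-|H|$.
\item For each $S=H\cup V$ in turn, compute
\[
b(S)=\frac{2\sinh(4\eta)\,n\,\min\{16\tilde\lambda,1/m\}}{1+\frac1{16}\sum_{i\in S}\tilde\theta_i}.
\]
If $b(S)\le\delta$, return $S$. Otherwise run $\textsc{Bundle}(S,H,\eta/3)$.
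\item For $i\in U$ set $\hat w_i=(r_i-y)\hat\gamma_i$, using any call of this phase that offered $i$. Set $\eta\leftarrow\eta/3$.
\end{enumerate}

\textbf{Testing the level.}
Let $X_t=y-r_{i_t}$. For a window $I$ of consecutive rounds, let
\[
\rad(I)=\min_{q\in\{2,\dots,T\}}\Big\{\frac1q\sum_{t\in I}X_t^2+qx\Big\}.
\]
\textsc{Verify} repeatedly offers the set returned by \textsc{Refine}. Put $b_t=b(S_t)$ during \textsc{Refine} and $b_t=\delta$ during \textsc{Verify}. After each round of either routine, let $I$ be the rounds of that routine so far. The routine rejects the level if
\begin{equation}\label{eq:test}
\sum_{t\in I}X_t>\sum_{t\in I}b_t+\rad(I).
\end{equation}
If \textsc{Verify} has not rejected and $\rad(I)\le|I|\delta$, it certifies its set.

\subsection{Analysis: Concentration Lemmas}

All proofs are in the appendix. The first assertion below extends the rank-breaking property of \cite{sgrank} from items to sets.

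\begin{lemma}\label{lem:duel}
When $S$ is offered, the two sides of a duel $(P,Q)$ win with probabilities $h\Theta_P$ and $h\Theta_Q$, for a common $h$. First-draw duels have the same property. For an ordinary duel with $P,Q\subseteq S$ and $|S|=m$,
\[
h\ge\frac1{\Theta_P+\Theta_Q+D(S)},\qquad\text{where } D(S)=\chi+\frac{2\Theta_S}k.
\]
\end{lemma}

Lemmas~\ref{lem:conc}--\ref{lem:refine} hold simultaneously throughout the run, on an event $\cE$ of probability at least $1-1/T$.

\begin{lemma}\label{lem:conc}
On $\cE$, every duel satisfies the following at all times, with its sides in either order.
\begin{enumerate}[nosep,label=(\alph*)]
\item If $u_P+u_Q=N$, then $|u_P/N-\Theta_P/(\Theta_P+\Theta_Q)|\le1/20$.
\item If $u_Q\ge N$, then $\Theta_P/\Theta_Q\le2\max\{u_P,N\}/u_Q$.
\item If $0<\eta\le1$ and $u_P,u_Q\ge100x/\eta^2$, then $|\log(u_P/u_Q)-\log(\Theta_P/\Theta_Q)|\le\eta/2$.
\end{enumerate}
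\end{lemma}

\begin{lemma}[Bundle pivots]\label{lem:bundle}
Suppose $\tilde\theta_i/\theta_i\in[1/16,16]$ for $i\in H$. On $\cE$, $\textsc{Bundle}(S,H,\eta)$ uses
\[
\lesssim\frac x{\eta^2}\cdot\frac{D(S)}{\min_{i\in S}\theta_i}
\]
rounds, and its output satisfies $|\log\hat\gamma_i-\log(\theta_i/\theta_o)|\le\eta$ for every $i\in S$.
\end{lemma}

\subsection{Analysis: Regret Bound}

\begin{lemma}\label{lem:rough}
On $\cE$, consider a stage with $z\in[z_-,z_+]$. The bill of \textsc{Rough} is at all times $\lesssim x^3\big(\kappa+(\rho K+\nu)/\delta\big)$. If it certifies $G$, then $\cR(G)\ge y-\delta$. If it ends without certifying, then $\tilde\theta_i/\theta_i\in[1/16,16]$ for all $i\in F$, and every set of at most $m$ discarded items has total score at most $\delta$.
\end{lemma}

\begin{lemma}\label{lem:refine}
On $\cE$, consider a stage with $z\in[z_-,z_+]$. The bill of \textsc{Refine} and \textsc{Verify} is at all times $\lesssim x^2\big(1+(\rho K+\nu)/\delta\big)$. If the level is rejected, then $z<y+\delta$. If $S$ is certified, then $\cR(S)\ge y-3\delta$.
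\end{lemma}

\begin{theorem}[Regret upper bound]\label{thm:upper}
In either feedback model, for all prices and all scores in $[\tmin,\tmax]$, Algorithm~\ref{alg} satisfies
\[
\Reg_T\lesssim\sqrt{(\rho K+\nu)T}\,\log^{3/2}(KT)+\kappa\log^4(KT).
\]
\end{theorem}

The algorithm does not use $\tmin$ or $\tmax$. It needs only counting and sorting, and runs in time polynomial in $K$ and $T$.

\begin{proof}[Proof sketch]
Consider a call of \textsc{Bundle} on $m$ comparable items of total score $s$. It loses about $\eta\sigma(s)$ per round, for about $m/(\ell(s)\eta^2)$ rounds. A phase makes about $K/m$ calls, and runs only while $\eta\sigma(s)\gtrsim\delta$. It therefore costs about $K\sigma(s)^2/(\ell(s)\delta)\le\rho K/\delta$. Lemma~\ref{lem:bundle} extends this computation to unequal scores. Testing the level costs about $\nu/\delta$. The search ends when these costs reach $\delta T$.
\end{proof}

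\section{Optimality: Matching Lower Bounds}

Let $\mathfrak M_T$ be the minimax regret over all prices and all scores in $[\tmin,\tmax]$. Here the learner may know the range.

\begin{theorem}[Regret lower bounds]\label{thm:lower}
Let $K\ge3m$ and $\tmax\ge2\tmin$. In either feedback model:
\begin{enumerate}[nosep,label=(\alph*)]
\item If $s>0$ and $[s,2s]\subseteq[m\tmin,m\tmax]$, then $\mathfrak M_T\gtrsim\sigma(s)\min\{T,\sqrt{KT/\ell(s)}\}$.
\item If $m\tmax\ge1$ and $T\ge1/\nu$, then $\mathfrak M_T\gtrsim\sqrt{\nu T/\log(em)}$.
\end{enumerate}
\end{theorem}

Part (a) is the cost of comparing items with each other. Part (b) is the cost of learning their common scale relative to NC. That scale is a single number, so its cost does not grow with $K$.

\begin{corollary}\label{cor:main}
Let $K\ge3m$ and $\tmax\ge2\tmin$.
\begin{enumerate}[label=(\roman*)]
\item Suppose $[1/2,1]\subseteq[m\tmin,m\tmax]$, as for unrestricted scores or scores in $[0,1]$. Then for every $T$,
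\[
\mathfrak M_T=\begin{cases}\tilde\Theta\big(\min\{T,\sqrt{KT/k}\}\big)&\text{for continued lists},\\ \tilde\Theta\big(\min\{T,\sqrt{KT}\}\big)&\text{for stopped lists}.\end{cases}
\]
\item Suppose $T\ge K/\rho$. For continued lists, suppose also that $m\tmax\ge k/K$. Then $\mathfrak M_T=\tilde\Theta\big(\sqrt{(\rho K+\nu)T}\big)$.
\end{enumerate}
\end{corollary}

\begin{rem}
The outcome of each duel $(\{i\},\{0\})$ is determined by the stopped list. The first algorithm of \cite{source} uses only these outcomes. By part (i), every such algorithm has worst-case regret $\tilde\Omega(\min\{T,\sqrt{KT}\})$, even when it is fed continued lists of length $m$.
\end{rem}

\section{Conclusion}

In the worst case, a ranking helps a seller only through the items placed below No-Choice. When No-Choice is weak, with $m\tmin\ge k$, stopped and continued lists give the same rate, and the term that depends on $K$ decays like $1/\tmin$. Our results concern rates. Unlike the algorithms of \cite{source}, ours offers the same assortment for many rounds in a row; its constants are large, and we have not tested it empirically.

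\textbf{Future Works.} One regime remains open at long horizons. For continued lists with $s=m\tmax<k/K$, our bounds are $\Omega(s\sqrt{KT/k})$ and $\tilde O(\sqrt{sT})$. It would also be useful to build bundle pivots into a simple optimistic algorithm, and to remove the logarithmic factors.

\appendix
\section*{Supplementary: Keep Asking After the No-Choice}

\section{Omitted proofs: Upper Bound}

If $T<12$, no stage is run and Theorem~\ref{thm:upper} is trivial, so assume $T\ge12$. Each completed stage multiplies $\delta$ by $7/12$ or $3/4$. Hence there are at most $x$ stages. The event $\cE$ is the intersection of the events $\cE_1,\dots,\cE_4$ defined below. By the choice of $x$, each stated failure probability is at most $1/(4T)$.

\subsection{Proof of Lemma~\ref{lem:duel}}
\begin{proof}
Consider any prefix of the list that avoids $P\cup Q$ and after which another draw is observed. That draw falls in $P$ or in $Q$ with probabilities in the ratio $\Theta_P:\Theta_Q$. Summing over prefixes gives the first assertion. For a first-draw duel, use only the empty prefix.

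Let $v=\Theta_P+\Theta_Q$, so that the duel is decided with probability $hv$. Bernoulli's inequality gives $1-(1-p)^n\ge np/(1-p+np)$.

For continued lists, deleting $0$ from the full order leaves a PL order of $S$, whose first $k-1$ entries are observed. Until $P\cup Q$ is hit, each entry hits it with probability at least $p=v/\Theta_S$. Thus $h\ge1/(v+\Theta_S/(k-1))$, and $k-1\ge k/2$.

For stopped lists, take $p=(1+v)/(1+\Theta_S)$. The set $P\cup Q\cup\{0\}$ is hit within $k$ draws with probability at least $k(1+v)/(\Theta_S+k(1+v))$. Given this, the first hit lies in $P\cup Q$ with probability $v/(1+v)$. Thus $h\ge1/(v+1+\Theta_S/k)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conc}}
\begin{proof}
If $u\sim\mathrm{Bin}(n,p)$, Chernoff's bound gives $n\,\mathrm{kl}(u/n,p)\le x$ with probability at least $1-2e^{-x}$. By Pinsker's inequality, and because KL divergence dominates squared Hellinger distance, this implies
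\begin{equation}\label{eq:bin}
\Big|\frac un-p\Big|\le\sqrt{\frac x{2n}},\qquad |\sqrt u-\sqrt{np}|\le\sqrt x,\qquad |\sqrt{n-u}-\sqrt{n(1-p)}|\le\sqrt x.
\end{equation}
Condition on the history at the opening of a duel. By Lemma~\ref{lem:duel}, its successive outcomes are i.i.d.\ Bernoulli with $p=\Theta_P/(\Theta_P+\Theta_Q)$, even if the assortment changes adaptively. If the duel is closed, extend the sequence with independent outcomes.

Let $\cE_1$ be the event that \eqref{eq:bin} holds for every duel and every $n\le T$. At most $2K^2$ duels are opened per round, so $\cE_1$ fails with probability at most $4K^2T^2e^{-x}$.

Part (a) is the first inequality of \eqref{eq:bin}. For (b), the other two give $\sqrt{np}\le1.1\sqrt{\max\{u_P,N\}}$ and $\sqrt{n(1-p)}\ge0.9\sqrt{u_Q}$. For (c), both $\sqrt{np/u_P}$ and $\sqrt{n(1-p)/u_Q}$ lie within $\eta/10$ of $1$. The error is therefore at most $2\log\frac{1+\eta/10}{1-\eta/10}\le\eta/2$.
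\end{proof}

\subsection{Proof of Lemma~\ref{lem:bundle}}
\begin{proof}
By Lemma~\ref{lem:conc}(c), each $\hat\gamma_j$ with $j\in L$ is within a factor $e^{\eta/2}$ of $\theta_j/\theta_o$. So $\sum_{j\in L_q}\hat\gamma_j$ is within the same factor of $\Theta_{L_q}/\theta_o$. A second application gives the stated accuracy.

To bound the duration, write $s=\Theta_S$ and $\theta_*=\min_{i\in S}\theta_i$, so that $s/(m\theta_*)\ge1$. For $j\in L$, at least $|H|/2\ge m/6$ items of $H$ have rough score at least $\tilde\theta_j$, and hence true score at least $\theta_j/256$. Therefore
\[
\theta_j\le\bar\theta:=1536\,s/m\quad(j\in L),\qquad\text{and}\qquad\Theta_L\ge m\theta_*/6.
\]
We claim that each duel of the first kind, and at least one duel for each $i\in S\setminus L$, satisfies
\begin{equation}\label{eq:balance}
\frac{\Theta_P+\Theta_Q}{\min\{\Theta_P,\Theta_Q\}}\lesssim\frac s{m\theta_*}.
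\end{equation}
There are three cases.
\begin{itemize}[nosep]
\item If both sides have score in $[\theta_*,\bar\theta]$, the claim is immediate. This covers the duels of the first kind, and $(\{i\},L_1)$ when $\theta_i\le\bar\theta$.
\item If $\theta_i>\Theta_L$, use $(\{i\},L)$. The left side is at most $s/\Theta_L\le6s/(m\theta_*)$.
\item If $\bar\theta<\theta_i\le\Theta_L$, take the first $q$ with $\Theta_{L_q}\ge\theta_i$. Then $\Theta_{L_q}\le\theta_i+\bar\theta\le2\theta_i$, and the left side is at most $3$.
\end{itemize}
Since $k\le m$, we have $s/m\le D(S)$. By Lemma~\ref{lem:duel} and \eqref{eq:balance}, each side of each of these duels wins a round with probability $\gtrsim\theta_*/D(S)$.

Given the history before the call, its rounds are i.i.d. By the second inequality of \eqref{eq:bin}, a side with winning probability $p$ has at least $100x/\eta^2$ wins after $\lceil400x/(p\eta^2)\rceil$ rounds, except with probability $2e^{-x}$. Let $\cE_2$ be the event that no such exception occurs in any call with accurate rough scores. It fails with probability at most $4KTe^{-x}$.
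\end{proof}

\subsection{Proof of Lemma~\ref{lem:rough}}
\begin{proof}
\emph{Buckets.} By Lemma~\ref{lem:conc}(a), $\hat p_i\ge0.6$ implies $\theta_i>\theta_j$, and $\hat p_i<0.6$ implies $\theta_i<2\theta_j$. So the pivots of step~1 have increasing scores, and the last one satisfies $\theta_i\le2\theta_j$ for all $i\in J$. Similarly, $\hat p_i\ge1/4$ implies $\theta_i\ge\theta_j/4$, and $\hat p_i<1/4$ implies $\theta_i<\theta_j/2$. Thus the scores in $B$ lie in $[\theta_j/4,2\theta_j]$, and those left in $J$ are below $\theta_j/2$.

\emph{Scales.} If $u_G,u_0\ge N$, then $u_G/u_0$ is within a factor $2$ of $\Theta_G$ by Lemma~\ref{lem:conc}(c). Each score in $B$ is within a factor $8$ of $\Theta_G/|G|$, which gives the factor $16$. If $G$ is certified, Lemma~\ref{lem:conc}(b) gives $1/\Theta_G\le2N/M_2\le\delta$. All prices in $G$ exceed $y$, so $\cR(G)\ge y(1-\delta)\ge y-\delta$.

\emph{Discarded items.} In a sweep, each first draw in $\{i,j\}$ decides $(\{i\},\{j\})$. Hence $u_{\{i,j\}}\le N$, and a discarded challenger has $\theta_i\le2N/M_1\le\delta/(2m)$.

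If the first pass does not certify, it ends with $u_0\ge N$ and $u_G\le M_2$. Its pivot then has $\theta_j\le4\Theta_G\le8M_2/N\le264x/\delta$. An item left after $x$ passes has score at most $2^{-x}\cdot264x/\delta$. This is at most $\delta/(2m)$, because $\delta\ge1/T$ and $2^x/x\ge(KT)^6$.

Finally, any $m$ or fewer items of a discarded bucket have total score at most $8\Theta_G\le16N/M_2\le\delta/(2x)$, and there are at most $x$ buckets. So any $m$ or fewer discarded items have total score at most $\delta/2+\delta/2$.

\emph{Number of sweeps.} In step~1, let $Z_n=|C|$ after $n$ sweeps. Set $Z_n=0$ if the step has been interrupted, or has ever kept a challenger with $\theta_i\le\theta_j$. A uniform pivot has at most $|C|/2$ strictly heavier items on average, so $\E Z_n\le K2^{-n}$. Let $\cE_3$ be the event that $Z_x=0$ in all passes of all stages. It fails with probability at most $x^2K2^{-x}$. On $\cE_1\cap\cE_3$, a stage has at most $x(x+1)$ sweeps.

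\emph{Bill of a sweep.} Each round adds at most $z_+\le1$. We show that a sweep costs $\lesssim x(\kappa+\rho K/\delta)$.

With continued lists, either $j$ is listed and all challengers on offer have their duels decided, or at least $k-1$ challengers are listed. So each round decides at least $k-1$ duels, or the duels of all unfinished challengers. The sweep lasts at most $NK/(k-1)+N\lesssim x\kappa$ rounds.

With stopped lists, each round with $i_t\ne0$ decides some duel $(\{i\},\{j\})$, so there are at most $NK$ such rounds. By Lemma~\ref{lem:conc}(b), each challenger is on offer in at most
\[
M'=\min\{M_1,\ N+2N/\tmin\}
\]
rounds with $i_t=0$. A round either has $m-1$ challengers or includes the last challenger to finish. Hence there are at most $(K/(m-1)+1)M'\le3KM'/m$ rounds with $i_t=0$. The sweep costs
\[
\lesssim xK\Big(1+z_+\min\Big\{\frac1\delta,\frac1{m\tmin}\Big\}\Big).
\]
If $m\tmin\ge1$, this is $\lesssim xK$. Otherwise $s=\min\{1,m\tmax\}$ is admissible in \eqref{eq:rho}, so $z\le s\le16\rho$. Then $z_+\le16\rho+12\delta$, and the cost is $\lesssim xK(1+\rho/\delta)$.

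\emph{Bill of step 3.} A round adds at most $6\delta+y\mathbf 1\{i_t=0\}$, and there are at most $2M_2$ rounds. If $u_0>N$, then $u_G\le N$, so Lemma~\ref{lem:conc}(b) gives $u_0\le\min\{M_2,N+2N/\tmin\}$ throughout. If $\tmin\ge1$, the step costs $\lesssim x^2$. Otherwise $y\le z+6\delta\le2\nu+6\delta$, and it costs $\lesssim x^2(1+\nu/\delta)$.

Summing over sweeps and passes, and using $\kappa\ge1$, proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:refine}}
\begin{proof}
Let $W^*=\max\{W(S):S\subseteq F,\ |S|\le m\}$. We first note that
\begin{equation}\label{eq:promise}
z\ge y+\delta\quad\Longrightarrow\quad W^*\ge y>0.
\end{equation}
Indeed, an optimal assortment $S^*$ has $W(S^*)=z+(z-y)\Theta_{S^*}\ge y+\delta$. Removing items with $r_i\le y$ does not decrease $W$. Removing discarded items decreases it by at most $\delta$, by Lemma~\ref{lem:rough}.

Steps 1--3 concern the case $|F|>m$. Let $\lambda$ be the $m$-th largest $w_i$ in $F$, and put $\mu=\min\{\lambda,1/m\}$.

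\emph{Step 1: Invariants.} We claim that at the start of each phase:
\begin{itemize}[nosep]
\item items of $A$ have $w_i>\lambda$, and deleted items have $w_i<\lambda$;
\item for some $c>0$, $|\log(\hat w_i/(cw_i))|\le\eta$ for all $i\in U$.
\end{itemize}
Initially this holds with $c=1$, since $16\le e^3$. Given the claim, $\lambda$ is the $(m-|A|)$-th largest $w_i$ in $U$, so $|\log(\hat\lambda/(c\lambda))|\le\eta$. The update of $A$ and $U$ therefore preserves the first property, and afterwards
\begin{equation}\label{eq:band}
e^{-4\eta}\lambda\le w_i\le e^{4\eta}\lambda\qquad(i\in U).
\end{equation}
All calls of a phase share $H$, and hence $o$. So Lemma~\ref{lem:bundle} restores the second property with $c=1/\theta_o$.

\emph{Step 2: If $z\ge y+\delta$, then $y-\cR(S)\le b(S)$ for every $S=H\cup V$.} Both $S$ and a set attaining $W^*$ consist of $A$ and $n$ items of $U$. By \eqref{eq:band}, $W^*-W(S)\le2\sinh(4\eta)n\lambda$. Also $W^*\ge\max\{y,m\lambda\}$ and $y\le1$, so
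\[
y-W(S)\le\frac y{W^*}\big(W^*-W(S)\big)\le2\sinh(4\eta)\,n\mu.
\]
Now apply \eqref{eq:level}, together with $\lambda\le16\tilde\lambda$ and $\theta_i\ge\tilde\theta_i/16$.

\emph{Step 3: Whatever the value of $z$, $\sum_tb_t\lesssim x^2\rho K/\delta$ over the rounds of \textsc{Refine}.} Consider a call of \textsc{Bundle} on $S$. Put $s=\Theta_S$ and $s_*=m\min_{i\in S}\theta_i\le s$. Both lie in $[m\tmin,m\tmax]$. Since the call is made and $\eta\le3$,
\[
\delta<b(S)\lesssim\frac{\eta n\mu}{1+s}.
\]
Use $b(S)\le b(S)^2/\delta$, Lemma~\ref{lem:bundle}, and $n\le m$. The contribution of the call to $\sum_tb_t$ is
\begin{equation}\label{eq:call}
\lesssim\frac1\delta\Big(\frac{\eta n\mu}{1+s}\Big)^2\frac{x\,mD(S)}{\eta^2s_*}
\le\frac{xn}\delta\cdot\frac{(m\mu)^2}{s_*}\cdot\frac{D(S)}{(1+s)^2}.
\end{equation}
By Step 1, every $i\in S$ has $\theta_i\ge w_i\ge e^{-12}\lambda$. Hence $m\mu\lesssim\min\{1,s_*\}$, which gives $(m\mu)^2/s_*\lesssim\sigma(s_*)$. Moreover, by \eqref{eq:rho},
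\[
\sigma(s_*)\frac{D(S)}{(1+s)^2}\le\frac{\chi\,\sigma(s_*)}{(1+s_*)^2}+\frac{2\sigma(s_*)\sigma(s)}k\le3\rho.
\]
So \eqref{eq:call} is $\lesssim xn\rho/\delta$. Since $m-|H|\ge n/2$, a phase makes at most $4K/n$ calls. Since $b(S)\lesssim\eta$ and $\delta\ge1/T$, there are $\lesssim x$ phases. This proves Step 3.

\emph{Step 4: The radius.} Let $\E_t$ denote expectation given the past and $S_t$. We have $|X_t|\le1$ and $\E_tX_t=y-\cR(S_t)$. Recall that $e^{\xi-\xi^2}\le1+\xi$ for $|\xi|\le1/2$, and $e^\xi\le1+2\xi$ for $\xi\in[0,1]$. So for $|\beta|\le1/2$, and from any fixed starting round, both
\[
\exp\Big(\beta\sum(X_t-\E_tX_t)-\beta^2\sum X_t^2\Big)\quad\text{and}\quad\exp\Big(\sum(X_t^2-2\E_tX_t^2)\Big)
\]
are supermartingales. Apply Ville's inequality, with a union bound over starting rounds and $\beta=\pm1/q$. We obtain an event $\cE_4$, failing with probability at most $3T^2e^{-x}$, on which every window within a stage satisfies
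\begin{equation}\label{eq:window}
\Big|\sum_{t\in I}(X_t-\E_tX_t)\Big|\le\rad(I),\qquad\sum_{t\in I}X_t^2\le2\sum_{t\in I}\E_tX_t^2+x.
\end{equation}
Each offered set is nonempty and its prices exceed $y$. Using $|y-z|\le6\delta$ and $z\le\min\{1,m\tmax\}$, we get
\[
\E_tX_t^2\le\E_t|X_t|=\frac{2y}{1+\Theta_{S_t}}+\cR(S_t)-y\le2\nu+18\delta.
\]
Optimizing over $q$ in the definition of the radius now gives
\begin{equation}\label{eq:rad}
\rad(I)\lesssim\sqrt{x|I|(\nu+\delta)}+x\lesssim|I|\delta+x(1+\nu/\delta).
\end{equation}

\emph{Step 5: Correctness.} Suppose $z\ge y+\delta$. By \eqref{eq:promise}, $F\ne\emptyset$, and $\cR(F)\ge y$ if $|F|\le m$. Together with Step 2, this gives $\E_tX_t\le b_t$ in every round of both routines. By \eqref{eq:window}, the test \eqref{eq:test} never fires. So rejection implies $z<y+\delta$.

If $S$ is certified, then $|I|(y-\cR(S))\le|I|\delta+2\rad(I)\le3|I|\delta$.

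\emph{Step 6: The bill.} The bill of either routine is $6\delta|I|+\sum_{t\in I}X_t$. The test did not fire before the latest round, and the radius is nondecreasing, so $\sum_IX_t\le\sum_Ib_t+\rad(I)+1$. Since $b_t\ge\delta$, \eqref{eq:rad} shows that the bill is $\lesssim\sum_Ib_t+x(1+\nu/\delta)$.

For \textsc{Refine}, apply Step 3. For \textsc{Verify}, the first bound in \eqref{eq:rad} shows that it stops after $\lesssim x(\nu+\delta)/\delta^2$ rounds, so $\sum_Ib_t\lesssim x(1+\nu/\delta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Let $\tau\le T$ be the number of rounds spent in the loop. Whether $t\le\tau$ is known before the draws of round $t$, so
\[
\Reg_T=\E\Big[\sum_{t\le\tau}(z-r_{i_t})+(T-\tau)\big(z-\cR(\bar S)\big)\Big].
\]
The bracket is at most $T$, so $\cE^c$ contributes at most $1$.

On $\cE$, induction with Lemmas~\ref{lem:rough} and~\ref{lem:refine} gives $z_-\le\cR(\bar S)\le z\le z_+$ throughout. The first sum is thus at most the sum of the bills. By the same lemmas, a stage's bill never exceeds $\Lambda_0+\Lambda_1/\delta$, where
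\[
\Lambda_0\asymp x^3\kappa,\qquad\Lambda_1\asymp x^3(\rho K+\nu).
\]
By design it also never exceeds $\delta T+1$. Hence it is at most $1+\Lambda_0+\min\{\Lambda_1/\delta,\delta T\}$.

If $\tau<T$, the second term is at most $12\delta T$ for the final $\delta$. Either $\delta<1/T$, or the last bill exceeded $\delta T$. In the latter case, $\delta T\le\Lambda_0+\min\{\Lambda_1/\delta,\delta T\}$.

There are at most $x$ stages, and $\delta$ decreases geometrically. So the terms $\min\{\Lambda_1/\delta,\delta T\}$ sum to $\lesssim\sqrt{\Lambda_1T}$, and $\Reg_T\lesssim x\Lambda_0+\sqrt{\Lambda_1T}$.
\end{proof}

\section{Omitted proofs: Lower Bounds}

\begin{lemma}\label{lem:kl}
Let $\theta'$ be obtained from $\theta$ by multiplying the score of one element $i\in[K]\cup\{0\}$ by $e^u$, where $|u|\le1$. For any learner, the laws of the history satisfy $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le u^2\,\E_\theta N_i$. Here $N_i$ counts the rounds in which $i$ is listed and is not the last element of the full order of $S_t\cup\{0\}$.
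\end{lemma}
\begin{proof}
Consider an observed draw at which $i$ has conditional probability $p$ under $\theta$. Its divergence is
\[
\log(1-p+pe^u)-pu\le p(e^u-1-u)\le pu^2,
\]
and it is zero if $p=1$. The rule for ending a list is the same under both laws. Sum over the observed draws using the chain rule.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
\emph{(a)} Set all prices to $1$ and let $\epsilon=\min\{1/2,\sqrt{K/(48\ell(s)T)}\}$. In instance $A\subseteq[K]$, the items of $A$ have score $e^\epsilon s/m$ and the others have score $s/m$.

The expected number of items of $[K]$ in a list is at most $k$. For stopped lists it is also at most $\sum_{i\in S_t}\theta_i/(1+\theta_i)\le2s$. In both models it is therefore at most $4\ell(s)$.

Let $T_i$ count the rounds in which $i$ is offered. Fix $A$ with $|A|=m-1$, and let $K'=K-m+1\ge2K/3\ge2m$. Lemma~\ref{lem:kl} and the inequalities of Pinsker and Jensen give
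\[
\frac1{K'}\sum_{i\notin A}\E_{A\cup\{i\}}T_i\le\frac{mT}{K'}+T\sqrt{\frac{4\epsilon^2\ell(s)T}{2K'}}\le\frac{3T}4.
\]
Averaging over $A$ shows that a uniformly random instance $A^*$ of size $m$ has $\E\sum_t|A^*\setminus S_t|\ge mT/4$. In that instance,
\[
z-\cR(S)=\frac{\Theta_{A^*}-\Theta_S}{(1+\Theta_{A^*})(1+\Theta_S)}\ge\frac{\epsilon s\,|A^*\setminus S|}{m(1+2s)^2}.
\]
The average regret is thus at least $\epsilon\sigma(s)T/16$.

\emph{(b)} Here $\nu=1/(1+\tmin)$. Let
\[
\vartheta=\max\{\tmin,1/(2m)\},\qquad n=\min\{\lfloor m/2\rfloor,\lceil1/\vartheta\rceil\},\qquad s=n\vartheta.
\]
Then $[\vartheta,2\vartheta]\subseteq[\tmin,\tmax]$ and $\max\{1/6,\vartheta\}\le s\le1+\vartheta$, so $s\asymp1/\nu$. All items have score $\vartheta$ in the first instance, and $e^\epsilon\vartheta$ in the second, where $0<\epsilon\le1/2$. Put
\[
g=\frac s{1+s},\qquad g'=\frac{e^\epsilon s}{1+e^\epsilon s},\qquad c=\frac{g+g'}2,\qquad\Delta=\frac{g'-g}2\gtrsim\epsilon\nu.
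\]
Give $n$ items price $1$, another $n$ items price $c$, and the rest price $0$.

Suppose an assortment contains $\alpha n$ items of price $c$. Its revenue is at most $c-\Delta/(1+\alpha g)$ in the first instance, and at most $c+\Delta/(1+\alpha g')$ in the second. Equality holds if it contains all items of price $1$ and none of price $0$, which is feasible since $2n\le m$. As $g,g'\ge1/7$, choosing $\alpha\le1/2$ loses $\gtrsim\Delta$ in the first instance, and choosing $\alpha>1/2$ loses $\gtrsim\Delta$ in the second.

By scale invariance, the second instance is the first with $\theta_0$ multiplied by $e^{-\epsilon}$. In the first instance, when $q\ge1$ items remain, NC is drawn next with probability at most $1/(q\vartheta)$. Thus
\[
\E N_0\le T\min\{1,\log(em)/\vartheta\}\lesssim\nu T\log(em).
\]
Take $\epsilon=c_0/\sqrt{\nu T\log(em)}$ for a small absolute constant $c_0\le1/2$. This is allowed because $\nu T\ge1$. By Lemma~\ref{lem:kl} and Pinsker's inequality, the two histories are at total variation distance at most $1/2$. The two regrets therefore sum to $\gtrsim\Delta T\gtrsim\sqrt{\nu T/\log(em)}$.
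\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}
\begin{proof}
\emph{(i)} We have $\rho\le\chi+1/k$ and $\nu\le1$, so $\rho K+\nu\lesssim\kappa$. Theorem~\ref{thm:upper} gives $\tilde O(\sqrt{\kappa T})$ for $T\ge\kappa$, and the regret never exceeds $T$. Theorem~\ref{thm:lower}(a) with $s=1/2$ gives the matching bound.

\emph{(ii)} Since $T\ge K/\rho$, we have $\kappa\le K\le\sqrt{\rho KT}$. The upper bound follows from Theorem~\ref{thm:upper}.

For the lower bound, choose $s'$ attaining at least half of the supremum in \eqref{eq:rho}, and let $s=\min\{s',m\tmax/2\}\in[s'/2,s']$. Then $[s,2s]\subseteq[m\tmin,m\tmax]$ and $\sigma(s)^2/\ell(s)\asymp\rho$. Since $\sigma\le\ell$, we have $T\ge K/\rho\gtrsim K/\ell(s)$. Theorem~\ref{thm:lower}(a) gives $\mathfrak M_T\gtrsim\sqrt{\rho KT}$.

If $m\tmax\ge1$, then $\rho\le\sup_s\sigma(s)\le\nu$ implies $T\ge1/\nu$, and Theorem~\ref{thm:lower}(b) supplies the other term. If $m\tmax<1$, evaluate \eqref{eq:rho} at $m\tmax$. In either model our assumptions give $\rho K\ge m\tmax/16\ge\nu/16$, so the other term is dominated.
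\end{proof}

\end{document}
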